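# Minimality of the Singular-Point Set of the Cayley Parametrization for the Stiefel Manifold St(p, N) with N − p ≥ 20

Claude

*Autonomous unpublished manuscript*

***Abstract*—Every parametrization of the Stiefel manifold by one vector space omits a set of singular points. We ask whether some parametrization omits less than the generalized left localized Cayley transform (G-L²CT) of Kume and Yamada. Let $d:=N-p\ge1$ and use the canonical metric. We prove two results. (i) For $d\ge20$, G-L²CT has the least codimension-$d$ volume among all subanalytic singular-point sets, and every minimizer is the singular-point set of a G-L²CT up to a set of lower dimension. (ii) For every $d$ and every parametrization, the median distance from a uniformly random point to the singular-point set is at most $4\pi d/N$, whereas G-L²CT achieves at least $2d/(eN)$. For $d<20$ we obtain the minimality in (i) only up to a factor 4, and exact minimality fails for $\mathrm{St}(3,4)$.**

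***Index Terms*—Stiefel manifold, Cayley parametrization, singular-point set, Householder reflection, integral geometry**

## I. Introduction

Let $\mathcal M:=\mathrm{St}(p,N)=\{X\in\mathbb R^{N\times p}\mid X^{\mathrm T}X=I_p\}$ with $1\le p<N$. Put $d:=N-p$ and $D:=\dim\mathcal M$. We study the following problem.

**Problem I.1.** *Call a $C^1$ diffeomorphism $\psi$ from $\mathbb R^D$ onto an open subset of $\mathcal M$ a parametrization, and call $K(\psi):=\mathcal M\setminus\psi(\mathbb R^D)$ its singular-point set. Find $\psi$ for which $K(\psi)$ is smallest.*

A parametrization makes Euclidean algorithms, such as Nesterov's method, available on $\mathcal M$. Kume and Yamada [1], [2] introduced G-L²CT for this purpose. Their algorithms can slow down near its singular-point set $E_{N,p}(S)$, so they change the center point $S$ adaptively [1], [3]. Related remedies are sign changes [4], [5] and dynamic trivializations [6]. Covers by several Cayley charts are studied in [7]. These works move the singular points of a given map. They leave open whether a different map could have far fewer of them.

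The closest results to Problem I.1 come from the theory of minimal surfaces. Projective subspaces minimize volume modulo 2 [8], [9], and Lê [10] developed an integral-geometric method that treats certain sub-Grassmannians. Among singular varieties, many determinantal and Pfaffian cones in Euclidean space are area-minimizing [11]–[13]. To our knowledge, no minimality result is available for $E_{N,p}(S)$ with general $(p,N)$.

In this paper, we show that (i) for $d\ge20$, the sets $E_{N,p}(S)$ are exactly the subanalytic minimizers of volume, up to lower-dimensional sets; (ii) for all $d$, no parametrization increases the median distance to the singular points by a factor above $2\pi e$.

More precisely, Sec. II presents a family of projective spaces in $\mathcal M$, built from Householder reflections. Every singular-point set meets all of them, while $E_{N,p}(S)$ meets almost all of them exactly once. In Sec. III we count these intersections, following the strategy of [10]. The main new ingredient is a sharp Gaussian inequality for subspaces of skew-symmetric matrices (Prop. III.4), whose equality case leads to the classification of minimizers. Sec. IV proves (ii). It also shows that any fixed parametrization with a dimension-free Lipschitz bound on its derivative loses mobility at typical points when $d\ll N$. Sec. V evaluates the bounds in examples.

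**Notation** The space $Q_{N,N}$ of skew-symmetric matrices carries the inner product $\langle\Omega,\Omega'\rangle:=\frac12\operatorname{tr}(\Omega^{\mathrm T}\Omega')$, with norm $|\cdot|$. For vectors, $a\wedge b:=ba^{\mathrm T}-ab^{\mathrm T}$, so that $\langle\Omega,a\wedge b\rangle=\langle\Omega a,b\rangle$. The reflection along $u\ne0$ is $R_u:=I-2uu^{\mathrm T}/|u|^2$, and $\mathrm P(W)$ is the projective space of a subspace $W$. The volumes of the unit $d$-ball and unit $d$-sphere are $\omega_d$ and $s_d$. The variables $g_0,g_1,\dots$ are independent standard Gaussians, and $m_k:=\mathbb E|g_0|^k$.

## II. Preliminary

**Definition II.1** (G-L²CT [1], [2])**.** For $S\in\mathrm O(N)$, let $U:=SI_{N\times p}$ consist of its first $p$ columns. The map
$$\Phi_S^{-1}(V):=S(I-V)(I+V)^{-1}I_{N\times p}$$
is defined on those $V\in Q_{N,N}$ whose lower right $d\times d$ block vanishes. By [2, Prop. 2.2], it is a parametrization with singular-point set
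$$E:=E_{N,p}(S)=\{X\mid\det(I+U^{\mathrm T}X)=0\}=\{X\mid\ker(X+U)\neq0\}.$$

**Remark II.2** (Conventions)**.**

(a) (Canonical metric). Each tangent vector at $X$ is uniquely $\nu X$ with $\nu\in Q_{N,N}$ orthogonal to $\{\Omega\mid\Omega X=0\}$. We identify it with $\nu$, and its length is $|\nu|$. Its inner product with any $\Omega X$ is $\langle\nu,\Omega\rangle$. We write $|\mathcal M|$ for the Riemannian volume, $\operatorname{vol}$ for the $(D-d)$-dimensional Hausdorff measure, and $\delta_K$ for the distance to $K$.

(b) (Square case). Deleting the last column identifies $\mathrm{SO}(N)$ with $\mathrm{St}(N-1,N)$. The Cayley singular-point sets correspond, because $\ker(X+S)$ has even dimension for $X,S\in\mathrm{SO}(N)$. Thus $\mathrm{SO}(N)$ is the case $d=1$.

**Definition II.3.** For $Y\in\mathcal M$ and a $(d+1)$-dimensional subspace $W\subset\mathbb R^N$, the *Householder cycle* is
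$$\gamma_{Y,W}:\mathrm P(W)\to\mathcal M:[u]\mapsto R_uY.$$
A compact set is *blocking* if it meets every Householder cycle. A *star* is a subspace $\{a\wedge b\mid b\in\mathcal B\}\subset Q_{N,N}$, where $|a|=1$, $\mathcal B\perp a$ and $\dim\mathcal B=d$.

Reflections are used in this way in the classical cell decomposition of $\mathcal M$ [14, Sec. 3.D]. For $|u|=1$ and $w\perp u$, the derivative of $\gamma_{Y,W}$ in the direction $w$ is
$$2(u\wedge w)R_uY.\tag{1}$$

**Lemma II.4.** *The singular-point set of every parametrization is blocking.*

*Proof.* The group $H_d(\mathcal M;\mathbb Z_2)\cong\mathbb Z_2$ is generated by the sphere of frames with prescribed last $p-1$ columns [15, Sec. 25.6]. If $W$ is the orthogonal complement of the last $p-1$ columns of $Y$, then $\gamma_{Y,W}$ maps onto this sphere with degree one modulo 2. All Householder cycles are homotopic, since the pairs $(Y,W)$ form a connected manifold. Hence none lies in the contractible set $\psi(\mathbb R^D)$. ∎

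**Lemma II.5** (Structure of $E$)**.** *Let $E^\circ:=\{X\mid\dim\ker(X+U)=1\}$.*

*(a) $E^\circ$ is a submanifold of codimension $d$ whose normal spaces are stars. It is dense in $E$, and $E\setminus E^\circ$ has lower dimension.*

*(b) For $Y\notin E$, we have $R_uY\in E$ if and only if $u=(Y+U)v$ for some $v$. In that case $\ker(R_uY+U)=\mathbb Rv$.*

*(c) If $X\in E^\circ$ and $\ker(X+U)=\mathbb Rv$, then $R_{Uv}X\notin E$.*

*Proof.* (a) The pairs $(X,[v])$ with $Xv=-Uv$ form a bundle $\widetilde E$ over $\mathrm P(\mathbb R^p)$ with fiber $\mathrm{St}(p-1,N-1)$. It is a compact connected analytic manifold of dimension $D-d$. The preimage of $E\setminus E^\circ$ is a proper analytic subset, and the projection is an embedding over $E^\circ$.

Let $|v|=1$ and $a:=Xv$. Differentiating $Xv=-Uv$ shows that $\Omega X$ is tangent to $E^\circ$ exactly when $\Omega a\in\operatorname{ran}(X+U)$. Moreover $(X+U)^{\mathrm T}a=v-v=0$. So the normal space is the star with $\mathcal B:=(\mathbb Ra\oplus\operatorname{ran}(X+U))^\perp$.

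(b) A vector $v$ lies in $\ker(R_uY+U)$ exactly when
$$(Y+U)v=2\langle u,Yv\rangle u/|u|^2.\tag{2}$$
Since $Y+U$ is injective, this gives necessity and determines $[v]$. Conversely, the reflection along $Yv+Uv$ exchanges $Yv$ and $-Uv$.

(c) Apply (2) with $Y=X$ and $u=Uv$ to a vector $v'$. The two sides are orthogonal, so both vanish. Hence $v'\in\mathbb Rv\cap v^\perp=0$. ∎

## III. Least volume of the singular-point set

A compact subanalytic set, for example a compact semialgebraic set, is a finite disjoint union of connected analytic submanifolds, called strata.

**Theorem III.1** (Minimality and uniqueness)**.** *Let $K$ be a subanalytic blocking set, for instance a subanalytic singular-point set.*

*(a) For every center point,*
$$\frac{\operatorname{vol}(E)}{|\mathcal M|}=\frac1{s_d}\prod_{j=0}^{d-1}\frac{p+2j}{1+2j}.\tag{3}$$

*(b) If $d\ge20$, then $\operatorname{vol}(K)\ge\operatorname{vol}(E)$. For every $d\ge1$, $\operatorname{vol}(K)\ge\operatorname{vol}(E)/4$.*

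*(c) If $d\ge20$, then $\operatorname{vol}(K)=\operatorname{vol}(E)$ if and only if $K$ is the union of some $E_{N,p}(S)$ and a set of dimension less than $D-d$.*

**Remark III.2** (On Theorem III.1)**.**

(a) (Homological form). As the image of $\widetilde E$, the set $E$ is a cycle modulo 2. It meets a generic Householder cycle once and transversally, so it represents the nonzero class of $H_{D-d}(\mathcal M;\mathbb Z_2)$. By Poincaré duality, every cycle in this class has blocking support. For $d\ge20$, the sets $E_{N,p}(S)$ are therefore exactly the volume minimizers among subanalytic cycles in this class.

(b) (Restriction on $d$). Some restriction is necessary (see Sec. V-A). We do not claim that 20 is the best threshold.

For $\nu_1,\dots,\nu_d\in Q_{N,N}$ and a standard Gaussian vector $g\in\mathbb R^N$, define
$$J(\nu):=\mathbb E\sqrt{\det F^{\mathrm T}F},\qquad F:=[\nu_1g\ \cdots\ \nu_dg].$$
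For a $d$-dimensional subspace, $J$ denotes the value on any orthonormal basis. On a star, polar coordinates in $\mathbb R^{d+1}$ give the value
$$J_d:=\mathbb E\Big[|g_0|^{d-1}\Big(\sum_{i=0}^dg_i^2\Big)^{1/2}\Big]=m_{d-1}\frac{\sqrt2\,\Gamma(d+\frac12)}{\Gamma(d)}\ge m_{d-1}\sqrt{2d-1},\tag{4}$$
where the inequality follows from the log-convexity of $\Gamma$.

The next lemma is a Crofton formula of the kind used in [10], [16].

**Lemma III.3.** *Let $K$ be compact and subanalytic with $\dim K\le D-d$. Let $n_K:=\#\gamma_{Y,W}^{-1}(K)$ for independent uniform $Y$ and $W$. Then*
$$\mathbb E\,n_K=\frac{\Theta}{|\mathcal M|}\int_KJ\big((T_XK)^\perp\big)\,d\operatorname{vol}(X),\qquad\Theta:=\frac{(2\pi)^{d/2}\,\Gamma(p/2)}{\Gamma(p/2+d)}.$$

*Proof.* Fix $W$. Then $n_K$ counts the preimages of $Y$ under the map $\mathrm P(W)\times K\ni([u],X)\mapsto R_uX$. Strata of lower dimension have null image. On a top stratum, for $|u|=1$, the differential followed by the isometry $R_u$ is $(w,\xi)\mapsto\xi-2(u\wedge w)X$. Its Jacobian is $2^d|\det[\langle\nu_iu,w_j\rangle]|$, where $(\nu_i)$ and $(w_j)$ are orthonormal bases of $(T_XK)^\perp$ and $W\cap u^\perp$.

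Apply the area formula and average over $W$. Then $u$ is uniform on the sphere and $(w_j)$ is a uniform frame in $u^\perp$, which contains every $\nu_iu$. Hence the formula holds with the constant $2^d(s_d/2)\beta/\mathbb E|g|^d$. Here $\beta$ is the mean absolute determinant of a $d\times d$ corner of a uniform matrix in $\mathrm O(N-1)$. The QR decomposition of a Gaussian matrix and the $\chi$ moments give
$$\beta=\frac{\Gamma(\frac{d+1}2)\Gamma(\frac p2)}{\sqrt\pi\,\Gamma(\frac N2)},\qquad\mathbb E|g|^d=\frac{2^{d/2}\Gamma(\frac{N+d}2)}{\Gamma(\frac N2)}.$$
Since $s_d=2\pi^{(d+1)/2}/\Gamma(\frac{d+1}2)$, the constant is $\Theta$. ∎

**Proposition III.4** (Stars are extremal)**.** *Let $d\ge20$. Every orthonormal family $\nu_1,\dots,\nu_d\in Q_{N,N}$ satisfies $J(\nu)\le J_d$, with equality only if it spans a star.*

*Proof.* **Step 1 (scalar estimates).** For an integer $n\ge10$ and $t\ge0$,
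$$\frac{\mathbb E(g_0^2+t)^n}{m_{2n}}=\sum_{j=0}^n\frac{t^j}{j!}\prod_{k=n-j+1}^{n}\frac{k}{2k-1}\le e^{3t/5}.$$
Indeed, $k/(2k-1)$ decreases in $k$, so the geometric mean of the factors in each product is at most $(10!/19!!)^{1/10}<3/5$.

For even $d$, use $n=d/2$ and $m_d^2\le m_{d-1}m_{d+1}=d\,m_{d-1}^2$. For odd $d$, use Cauchy–Schwarz with $n=(d\pm1)/2$. Together with (4), both cases give
$$\mathbb E(g_0^2+t)^{d/2}\le\sqrt d\,m_{d-1}e^{3t/5}\le\frac{J_d}{1.39}e^{3t/5}.\tag{5}$$

Define the convex function
$$T(\lambda,\alpha):=\mathbb E\Big[\lambda g_0^2+\alpha(g_1^2+g_2^2)+\frac1d\sum_{i=1}^dg_i^2\Big]^{d/2}.$$
By (5), whenever both brackets below are positive,
$$\frac{1.39\,T(\lambda,\alpha)}{J_d}\le\lambda^{d/2}\Big(1-\frac{6(\alpha d+1)}{5\lambda d}\Big)^{-1}\Big(1-\frac6{5\lambda d}\Big)^{-(d-2)/2}.$$
For all $d\ge20$, the right-hand side is bounded as follows.

| $(\lambda,\alpha)$ | Upper bound | Conclusion |
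|---|---|---|
| $(1-\frac4{5d},\frac4{5d})$ | $e^{-0.4}\cdot1.127\cdot e^{0.6}<1.38$ | $T<J_d$ |
| $(\frac23,\frac13)$ | $(2/3)^{10}\cdot3.23\cdot e^{0.9}<0.14$ | $T<J_d$ |
| $(1,\frac4{d-1})$ | $1.46\cdot e^{0.6}<2.67$ | $T<\sqrt5J_d$ |

We also need a comparison principle. Let $P$ satisfy $0\preceq P\preceq I$ and $\operatorname{rank}P\le d$. Let the $\eta_i$ be skew-symmetric with $\sum|\eta_i|^2=\alpha$, and let $g'$ be standard Gaussian and independent of $g_0$. Then
$$\mathbb E\Big[\lambda g_0^2+\frac1d\langle g',Pg'\rangle+\sum_i|\eta_ig'|^2\Big]^{d/2}\le T(\lambda,\alpha).\tag{6}$$
To see this, note that $\sum\eta_i^{\mathrm T}\eta_i$ has trace $2\alpha$ and largest eigenvalue at most $\alpha$. By Ky Fan's inequality, the eigenvalues of the quadratic form in $g'$ are weakly majorized by those in $T$. The expectation is symmetric, convex and nondecreasing in these eigenvalues, which proves (6).

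**Step 2 (decomposition).** For a unit vector $a$, rotate the basis $(\nu_i)$ so that $\nu_ia=c_ib_i$, with $0\le c_i\le1$ and orthonormal $b_i\perp a$. Then
$$\nu_i=c_i\,a\wedge b_i+\nu_i',\qquad\nu_i'a=0,\qquad|\nu_i'|^2=1-c_i^2.$$
Write $g=g_0a+g'$ with $g'\perp a$, and put $h_i:=\langle b_i,g'\rangle$.

**Step 3 (far from a star).** Let $a$ be a top eigenvector of $G:=\frac1d\sum\nu_i^{\mathrm T}\nu_i$. Its eigenvalue is $1-x/d$, where $x:=\sum(1-c_i^2)$. Since $a$ is an eigenvector, $\langle g,Gg\rangle$ has no cross term between $g_0$ and $g'$. The AM–GM inequality and (6) give
$$J(\nu)\le\mathbb E\langle g,Gg\rangle^{d/2}\le T(1-x/d,\,x/d).$$
For $4/5\le x\le d/3$, convexity and the first two rows of the table give $J(\nu)<J_d$.

For $x>d/3$, the eigenvalues of $G$ are majorized by $(\frac23,\frac23,\frac23,0,\dots)$, since $\operatorname{tr}G=2$. Hence $J(\nu)\le(2/3)^{d/2}(d+1)m_d<m_d<J_d$.

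**Step 4 (near a star).** Suppose $x<4/5$. Then
$$\det[\langle\nu_ia,\nu_ja\rangle]=\prod c_i^2\ge1-x>1/5.$$
Replace $a$ by a maximizer of this determinant on the unit sphere, and repeat Step 2. Put $\eta_i:=\nu_i'/c_i$ and $y:=\sum|\eta_i|^2$. Then
$$1+y\le\prod c_i^{-2}<5,\qquad\sum_i\langle b_i,\eta_iw\rangle=0\quad(w\perp a),\tag{7}$$
where the second relation is the first-order condition for the maximizer. If $y=0$, the span is a star, so assume $y>0$.

Let $\tilde\nu_i:=a\wedge b_i+\eta_i$. By (7), $J(\nu)\le J(\tilde\nu)/\sqrt{1+y}$. With $B:=[b_1\cdots b_d]$ and $Z:=[\eta_1g'\cdots\eta_dg']$, the matrix $F$ of $\tilde\nu$ satisfies
$$F^{\mathrm T}F=g_0^2I+hh^{\mathrm T}+g_0(B^{\mathrm T}Z+Z^{\mathrm T}B)+Z^{\mathrm T}Z,$$
and $\operatorname{tr}B^{\mathrm T}Z=0$ by (7). We compare it with $H:=\sigma I+hh^{\mathrm T}$, where
$$z:=\|Z\|_F^2,\qquad\sigma:=g_0^2+\frac z{d-1}.$$
Put $\hat h:=h/|h|$, $\kappa:=|h|^2/(\sigma+|h|^2)$ and $\zeta:=\langle B\hat h,Z\hat h\rangle$. Since $\sigma H^{-1}=I-\kappa\hat h\hat h^{\mathrm T}$,
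$$\sigma\operatorname{tr}\big[H^{-1}(F^{\mathrm T}F-H)\big]=-\frac{(1-\kappa)z}{d-1}-2\kappa g_0\zeta-\kappa|Z\hat h|^2\le-\kappa(2g_0\zeta+\zeta^2).$$
The inequality $\det A\le e^{\operatorname{tr}(A-I)}$ for $A\succeq0$ now yields
$$\sqrt{\det F^{\mathrm T}F}\le\sqrt{\det H}\,\exp\Big(-\frac{\kappa(2g_0\zeta+\zeta^2)}{2\sigma}\Big).$$
Average over the sign of $g_0$, which does not affect $H$. The exponential becomes $e^{-\kappa\zeta^2/(2\sigma)}\cosh(\kappa g_0\zeta/\sigma)$. This is at most 1, because $\cosh t\le e^{t^2/2}$ and $\kappa g_0^2\le\sigma$. Therefore $J(\tilde\nu)\le\Psi(y)$, where
$$\Psi(t):=\mathbb E\big[\sigma_t^{(d-1)/2}(\sigma_t+|h|^2)^{1/2}\big],\qquad\sigma_t:=g_0^2+\frac{t\,z}{y(d-1)}.$$

The integrand is convex in $\sigma_t$, so $\Psi$ is convex, and $\Psi(0)=J_d$. By AM–GM, the integrand is at most $(\sigma_t+|h|^2/d)^{d/2}$. Thus (6) and the last row of the table give $\Psi(4)<\sqrt5J_d$. Since $\sqrt{1+t}$ is concave and $0<y<4$, we obtain $\Psi(y)<J_d\sqrt{1+y}$. Hence $J(\nu)<J_d$. ∎

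*Proof of Theorem III.1.* (a) Lemma II.5(b) gives $n_E=1$ almost surely. Lemmas II.5(a) and III.3 then give $\operatorname{vol}(E)=|\mathcal M|/(\Theta J_d)$. This is (3), by the duplication formula for $\Gamma$.

(b) We may assume $\dim K\le D-d$, since otherwise $\operatorname{vol}(K)=\infty$. Then
$$1\le\mathbb E\,n_K=\frac1{\operatorname{vol}(E)}\int_K\frac{J((T_XK)^\perp)}{J_d}\,d\operatorname{vol}(X).\tag{8}$$
For $d\ge20$, apply Prop. III.4. For $2\le d\le19$, the eigenvalues of $G$ are majorized by $(1,1,0,\dots)$, so
$$J\le\mathbb E(g_1^2+g_2^2)^{d/2}=d\sqrt{\pi/2}\;m_{d-1}<4J_d$$
by (4). For $d=1$, we have $J\le\sqrt2\le\sqrt2J_1$.

(c) Sufficiency is clear. If the volumes agree, then (8) shows that $n_K=1$ almost surely and that all normal spaces of the top strata are stars. We proceed in three steps.

**Step 1 (flat slices).** We claim that, for almost every $Y$, the set $K_Y:=\{[u]\mid R_uY\in K\}$ is the union of one projective $(p-1)$-plane and a set of lower dimension.

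For almost every $Y$, almost every $\mathrm P(W)$ meets $K_Y$ exactly once, so $\dim K_Y=p-1$. Take two points of top strata. One of them lies in the projective tangent plane at the other. Otherwise some $\mathrm P(W)$ would be transversal at both, and all nearby $\mathrm P(W)$ would meet $K_Y$ twice.

By analyticity, one of the two alternatives holds identically on each product of two top strata. Taking the strata equal shows that each is flat. Taking them different shows that all lie in one plane. They are dense in this plane, because almost every $\mathrm P(W)$ meets them. Since $K_Y$ is closed, the claim follows.

**Step 2 (local form).** Lift a top stratum of $K$ to $\mathrm O(N)$ through $Q\mapsto QI_{N\times p}$. Let $A$ be a small neighborhood of a point $Q_0$ in the lift. Its normal spaces are stars with smooth data $a(Q)$ and $\mathcal B(Q)$, depending only on $QI_{N\times p}$. Put $v(Q):=Q^{\mathrm T}a(Q)$.

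For any smooth field $b\in\mathcal B$, the one-form $\langle b,dQ\,v\rangle$ vanishes on $A$. Evaluate its exterior derivative on tangent vectors $\Omega Q,\Omega'Q$ with $\Omega a=\Omega'a=0$. This gives
$$\langle b,\Omega\,\xi(\Omega')\rangle=\langle b,\Omega'\xi(\Omega)\rangle,\qquad\xi(\Omega):=Q\,dv(\Omega Q)\perp a.$$
For $\Omega'=w\wedge w'$ with $w,w'\perp a$, choose a unit $b\in\mathcal B$ orthogonal to $w,w',\xi(\Omega')$, and take $\Omega=\xi(\Omega')\wedge b$. We obtain $\xi(\Omega')=0$, so $\xi\equiv0$.

Hence the differential of $\pi:Q\mapsto(v,a)$ has kernel exactly $\{\Omega Q\mid\Omega a=0\}$, and its rank is $p-1$. After shrinking $A$, its image $\Sigma$ is a $(p-1)$-manifold. By comparing dimensions, the graph of $\pi$ is open in $\{(Q,v,a)\mid(v,a)\in\Sigma,\ Qv=a\}$.

Take $Y\in\mathrm O(N)$ near $R_{a(Q_0)}Q_0$, and shrink $\Sigma$ around $\pi(Q_0)$. For $(v,a)\in\Sigma$ and $u:=Yv-a$, the matrix $R_uY$ is near $Q_0$ and sends $v$ to $a$. It therefore lies in $A$, and $\pi(R_uY)=(v,a)$. Thus $(v,a)\mapsto[u]$ immerses $\Sigma$ in $K_{YI_{N\times p}}$. By Step 1, for almost every such $Y$, the linear map $(v,a)\mapsto Yv-a$ has rank at most $p$ on $L:=\operatorname{span}\Sigma$.

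If $\dim L>p$, then a fixed $(p+1)$-dimensional subspace of $L$ contains a nonzero solution of $Yv=a$ for almost every such $Y$. But the matrices $Y$ with this property form a set of codimension at least $N-1-p>0$. Hence $\dim L=p$.

The cone over $\Sigma$ is then open in $L$, so $|v|=|a|$ throughout $L$. For $k=\operatorname{diag}(I_p,k')\in\mathrm{SO}(N)$ near $I$, we have $\pi(Qk)=(k^{\mathrm T}v,a)$. Thus $(k^{\mathrm T}v-v,0)\in L$, which forces $v\in\mathbb R^p\times\{0\}$. So $L$ is the graph of an isometry $-U:\mathbb R^p\to\mathbb R^N$. Consequently, $K$ contains a nonempty open subset of the corresponding $E^\circ$.

**Step 3 (propagation).** Let $O\neq\emptyset$ be the interior of $K\cap E^\circ$ in $E^\circ$. Call $Y\notin E$ and $X\in E^\circ$ *adjacent* if $X=R_uY$ for some $u$.

Suppose that $Y$ is adjacent to a point of $O$. For every $Y'$ near $Y$, the set $K_{Y'}$ contains an open piece of $\mathrm P(\operatorname{ran}(Y'+U))$. By Step 1 and the closedness of $K$, it contains this whole plane. Now let $X=R_uY\in E^\circ$ be any neighbor of $Y$. For $X'\in E^\circ$ near $X$, taking $Y'=R_uX'$ shows that $X'\in K$. Hence all neighbors of $Y$ lie in $O$.

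The adjacency graph is connected. Indeed, every $X\in E^\circ$ has a neighbor by Lemma II.5(c). Moreover, the updates
$$Y\leftarrow R_{Ue_j}R_{(Y+U)e_j}Y\qquad(j=1,\dots,p)$$
are paths of length two, and they turn the columns of $Y$ successively into those of $U$. Therefore $O=E^\circ$ and $E\subset K$. Finally, $\operatorname{vol}(K\setminus E)=0$ gives $\dim(K\setminus E)<D-d$. ∎

## IV. Distance to the singular-point set

Algorithms are affected by a whole neighborhood of the singular points. The following comparison holds at every scale and needs no regularity of $K$.

**Theorem IV.1.** *Let $d\ge1$ and $\epsilon>0$, and let $X$ be uniform on $\mathcal M$.*

*(a) For every blocking set $K$, the probability $\alpha:=\Pr(\delta_K(X)<\epsilon)$ satisfies*
$$\alpha\ge(1-\alpha)\Big(\frac{N\epsilon}{4\pi d}\Big)^d.$$

*(b) For G-L²CT,*
$$\Pr(\delta_E(X)<\epsilon)\le\omega_d\epsilon^d\,\frac{\operatorname{vol}(E)}{|\mathcal M|}\le\frac12\Big(\frac{eN\epsilon}{2d}\Big)^d.$$

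*In particular, the median of $\delta_K$ is at most $4\pi d/N$, and that of $\delta_E$ is at least $2d/(eN)$.*

*Proof.* (a) We adapt the proof of Morrey's inequality. On a Householder cycle, the Lipschitz function $f:=\delta_K\circ\gamma_{Y,W}$ has a zero. In polar coordinates around this zero, the uniform measure on $\mathrm P(W)$ has radial density $C^{-1}\sin^{d-1}t$ on $[0,\pi/2]$, where $dC^2\le\pi$ by Wallis' identities.

On one ray, let $A_1$ and $A_2$ be the integrals of $1_{f<\epsilon}$ and $1_{f<\epsilon}|f'|^{2d}$ against this density. Suppose that $f$ first reaches $\epsilon$ at $t=\pi\tau/2$. Using $\sin t\ge2t/\pi$ and Hölder's inequality, we get
$$CA_1\ge\frac{\pi\tau^d}{2d},\qquad\epsilon^{2d}\le CA_2\Big(\int_0^{\pi\tau/2}(2t/\pi)^{-\frac{d-1}{2d-1}}dt\Big)^{2d-1}\le CA_2\,\pi^{2d-1}\tau^d.$$
Hence $\epsilon^{2d}\le\pi^{2d}A_1A_2$. On a ray that never reaches $\epsilon$, we have $A_1=1$. So $(1-A_1)\epsilon^d\le\pi^d\sqrt{A_1A_2}$ on every ray. Averaging over rays and then over $(Y,W)$, with Cauchy–Schwarz each time, gives
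$$(1-\alpha)\epsilon^d\le\pi^d\Big(\alpha\,\mathbb E\big[1_{f<\epsilon}|\nabla f|^{2d}\big]\Big)^{1/2}.\tag{9}$$

The point $X=R_uY$ is uniform and independent of $(u,W)$. Almost surely, $\delta_K$ has a gradient $\nu$ there, with $|\nu|\le1$. By (1), $|\nabla f|$ is twice the length of the projection of $\nu u$ onto $W\cap u^\perp$. The normal form of $\nu$ and Jensen's inequality give $\mathbb E|\nu u|^{2d}\le\mathbb E(u_1^2+u_2^2)^d$. Using the moments of the beta distribution,
$$\mathbb E\big[|\nabla f|^{2d}\mid X\big]\le4^d\prod_{j=0}^{d-1}\frac{2+2j}{N+2j}\cdot\frac{d+2j}{N-1+2j}\le\Big(\frac{4d}N\Big)^{2d}.$$
For the last step, bound the second fraction by $(d+1+2j)/N$ and apply AM–GM to each product of numerators. Substitution into (9) proves (a).

(b) Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $H:=(U^{\mathrm T}X+X^{\mathrm T}U)/2$. The least angle between $Xv$ and $-Uv$ is 1-Lipschitz in $X$, and a planar rotation through this angle moves $X$ into $E$. Hence $\lambda_1=-\cos\delta_E$.

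The spectrum of $H$ is simple almost everywhere, since it is simple at $X=S[e_2\cdots e_{p+1}]$. At a point with simple spectrum, use an eigenbasis $(v_j)$ and put $k_j:=\langle Uv_j,Xv_1\rangle=-\langle Uv_1,Xv_j\rangle$ for $j\ge2$. The gradient of $\langle Uv_i,Xv_j\rangle$ is $Xv_j\wedge Uv_i$, so
$$|\nabla H_{1j}|^2=\tfrac12(1-k_j^2-\lambda_1\lambda_j).$$
Also $\Delta X=-(N-1)X$, because the squares of an orthonormal basis of $Q_{N,N}$ sum to $-(N-1)I$. Second-order eigenvalue perturbation therefore gives
$$\Delta\lambda_1=-(N-1)\lambda_1-\sum_{j\ge2}\frac{1-k_j^2-\lambda_1\lambda_j}{\lambda_j-\lambda_1}=-d\lambda_1-\sum_{j\ge2}\frac{1-k_j^2-\lambda_1^2}{\lambda_j-\lambda_1}\le-d\lambda_1,$$
where the last step is Bessel's inequality.

The function $\lambda_1$ is a minimum of functions with uniformly bounded Hessians. It is thus semiconcave, and the inequality holds in the sense of distributions. Test it against $\chi(\delta_E)/\sin^d\delta_E$, with $0\le\chi\in C_c^\infty(0,\pi)$. Since $|\nabla\delta_E|=1$ almost everywhere, we obtain
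$$\mathbb E\big[\chi'(\delta_E)/\sin^{d-1}\delta_E\big]\ge0.$$
So $\delta_E$ has a density $q(t)\sin^{d-1}t$ with $q$ nonincreasing, and $\Pr(\delta_E<\epsilon)\le q(0+)\epsilon^d/d$.

The Minkowski content of a compact rectifiable set equals its Hausdorff measure [17, 3.2.39]. Applied to $E$ in nearly isometric charts, this gives $q(0+)/d=\omega_d\operatorname{vol}(E)/|\mathcal M|$, which proves the first inequality. The second follows from (3), $\omega_d\le s_d/2$, $\prod_j(p+2j)\le N^d$ and $(2d-1)!!\ge(2d/e)^d$. ∎

Call $\psi$ *$\Lambda$-smooth* if $V\mapsto\operatorname{tr}(C^{\mathrm T}\psi(V))$ has a $\Lambda\|C\|_F$-Lipschitz gradient for every $C\in\mathbb R^{N\times p}$. G-L²CT is 8-smooth by [1, Lemma III.6]. Let $\mu(V)$ be the smallest singular value of $\mathrm D\psi(V)$ with respect to the Frobenius norm. It measures the mobility of $\psi$ in the worst direction.

**Corollary IV.2** (Unavoidable loss of mobility)**.** *Let $\psi$ be a $\Lambda$-smooth parametrization, let $X$ be uniform, and let $t>0$. With probability at least $t^d/(1+t^d)$, either $X\in K(\psi)$ or*
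$$\mu(\psi^{-1}(X))^2\le36\,\Lambda\,t\,d/N.$$

*Proof.* Lift a shortest unit-speed geodesic $X(s)$ from $X$ to $K:=K(\psi)$ to a path $V(s)$. We have $\mu|\dot V|\le\|\dot X\|_F\le\sqrt2$, and $\mu$ is $\Lambda$-Lipschitz. Hence $|(\mu^2)'|\le2\sqrt2\Lambda$. If initially $\mu^2>2\sqrt2\Lambda\delta_K(X)$, then $\mu$ stays bounded away from zero and $V(s)$ converges. The endpoint would then lie in $\psi(\mathbb R^D)$, a contradiction. Now apply Theorem IV.1(a) with $\epsilon=4\pi td/N$. ∎

**Remark IV.3.** For the cost $\frac12\|\psi(V)-X\|_F^2$, the number $\mu^2$ is the smallest eigenvalue of the Hessian at the minimizer. G-L²CT has $\mu^2\ge2$ at its center. When $d\ll N$, no fixed parametrization with comparable $\Lambda$ approaches this value at a typical $X$. This supports the adaptive change of centers in [1].

## V. Numerical examples

The following values come from the formulas above; no simulation is involved.

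**A. Failure of exact minimality for $\mathrm{St}(3,4)$.** The action $x\mapsto q_1x\bar q_2$ of unit quaternions identifies $\mathrm{St}(3,4)\cong\mathrm{SO}(4)$ with $(S^3\times S^3)/\pm1$, where both spheres have radius $\sqrt2$ in the canonical metric. The set $\{\operatorname{Re}q_1>0,\ q_2\ne-1\}\cong\mathbb R^6$ embeds in this quotient. Its complement is the hypersurface $\operatorname{Re}q_1=0$ together with a three-dimensional set. Its relative volume is $\sqrt2/\pi\approx0.450$, whereas (3) gives $3/(2\pi)\approx0.477$.

**B. The joint diagonalization size in [1].** On $\mathrm{SO}(100)$, every parametrization leaves at least half of the manifold within distance $0.126$ of its singular points.

**C. The Procrustes size in [1].** On $\mathrm{St}(10,1000)$, we have $d=990$, so the exact minimality and uniqueness in Theorem III.1 apply. A uniform point lies within distance $0.7$ of $E_{N,p}(S)$ with probability below $10^{-17}$.
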